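# Barrier-Certified Learning under Arbitrarily Nonstationary Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how often a learning agent must violate a barrier certificate when its unknown control-affine dynamics may change arbitrarily at every time instant. We assume no model class, no bound on the rate of change and no dwell time. The agent has $m$ inputs and a class $\Pi$ of candidate policies. Suppose that some unknown candidate satisfies the certificate with margin $\rho$, and that this candidate has to be replaced $S$ times. We construct a randomized controller whose expected number of violations, over an infinite horizon, is
$$O\big(m^4\,(S+1)\,\ln^2(eG/\rho)\,\ln(2|\Pi|)\big),$$
where $G$ bounds the effect of the input on the certificate. For every fixed $m$, this order is optimal in the worst case. Deterministic controllers can be forced to make $(G/4\rho)^m-1$ violations. The controller has a stochastic monotone approximation property, which gives Lyapunov stability of the augmented safe set. For a plant switching among $K$ unknown modes, the bound is linear in $K$ and independent of the number of switches. For linearly parameterized policies, we also give a polynomial-time controller.

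## I. INTRODUCTION

A control barrier certificate reduces safety to one inequality on the current input [2]. Enforcing the inequality requires a model. When a robot wears, slips or is disturbed, the model must be learned during operation, and the certificate may be violated in the meantime.

Ohnishi, Wang, Notomista and Egerstedt [1] showed that safety can be recovered after an abrupt change of the dynamics. Their estimator moves monotonically toward the set of models consistent with the data, and its distance to that set enters a Lyapunov function. The argument needs one model that explains all data after the change. They left open the case in which the dynamics continues to change or has several modes.

In that case there may be no model to learn. There may still be a safe policy to learn: the friction under a robot can be unpredictable while one steering rule always keeps it away from the wall. The difficulty is that the agent measures only one input under each dynamics. It cannot tell whether a better outcome came from a better input or from a milder plant.

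We show that this difficulty has a finite cost, and we determine its order. Put $L=1+\ln(G/\rho)$.

1. There is a model-free controller with $O(m^4(S+1)L^2\ln(2|\Pi|))$ violations (Theorem IV.1). Changes of the dynamics cost nothing as long as one candidate stays valid. In that case the augmented state is Lyapunov stable (Theorem IV.2).
2. The factor $(S+1)L^2\ln|\Pi|$ is necessary, already for one input (Theorem IV.3). In particular, for policies linear in $r$ parameters and fixed $m$, the minimax number of violations is $\Theta(rL^3)$.
3. Randomization is necessary for any such bound (Theorem IV.4).
4. For linear policies, a number of violations polynomial in $r$ and $L$ is attained with $O(r^2)$ operations per step (Theorem IV.5).

The main tool is an exploration distribution under which a single measured transition tests all candidates at once. Whatever the plant does, each violation removes a fixed fraction of their total weight, while a valid candidate is unlikely ever to lose much of its own.

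## II. PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm or the cardinality of a set, and $z_+=\max(z,0)$. The letters $C$ and $c_0$ denote positive absolute constants. We use Ville's inequality: a nonnegative supermartingale starting at $V_0$ ever reaches $a>0$ with probability at most $V_0/a$.

### A. Related Work

*1) Model Learning for Safety:* Adaptive barrier methods such as [3], [4] treat constant unknown parameters. Ho et al. [5] obtain finitely many mistakes by chasing consistent models within a known parameterized family of uncertainty sets. Their bound is proportional to the inverse margin when the consistent sets are convex, and to a packing number in general. For time-varying linear systems, the guarantee of [6] depends on the variation of the model. Our bound involves no model, and is polylogarithmic in the margin.

*2) Switching among Candidate Controllers:* Unfalsified control [7] and online switching control [8] discard candidates after observing their failure. They apply to more general plants than ours, but may have to try every bad candidate. We use the concavity of the certificate to replace $|\Pi|$ by $\ln|\Pi|$, as halving does in supervised learning [9].

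*3) Learning from Function Values:* For finitely many actions, first-order contextual bandit bounds [10] are logarithmic in $|\Pi|$. Discretizing the inputs, however, produces about $(G/\rho)^m$ actions. Adversarial bandit convex optimization [11], [12] has regret of order $\sqrt N$ over $N$ steps, which bounds the violations by a multiple of $(G/\rho)\sqrt N$. Even a bounded cumulative loss would leave the factor $G/\rho$.

Several of our ideas have precedents. Comparing a sample with its displacement along the line to a candidate comes from the kernel method of Bubeck, Eldan and Lee [11]. An affine reweighting of the sampling distribution also appears in [12]. Lee and Valiant [13] reach polylogarithmic dependence on accuracy for one star-convex function, or an i.i.d. family of them, by applying an ellipsoid method to a smoothed logarithm. Our use of a small power of the loss, and the outline of Theorem IV.5(b), follow their idea. Lemma III.1 is a variant of the normalizations in [14], [15], with a subspace reduction as in [16].

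### B. System Model

The plant is
$$x_{n+1}-x_n=f_n(x_n)+g_n(x_n)u_n,\qquad u_n\in\mathcal U,\tag{II.1}$$
where $\mathcal U\subset\mathbb R^m$ is convex. The state is measured. The functions $f_n,g_n$ are unknown, and no relation between their values at different instants is assumed. Disturbances are included in $f_n$. The safe set is $\mathcal C=\{x:B(x)\ge0\}$, with $B$ known.

At instant $n$, each candidate $\pi$ in a finite class $\Pi$ proposes an input $\pi_n\in\mathcal U$. A candidate may be a state feedback or any causal algorithm, such as a reinforcement learner followed by a safety filter. Let $\mathcal U_n$ be the convex hull of the proposals. All maps are assumed measurable.

## III. SAFE LEARNING FRAMEWORK

### A. Concave Barrier Certificates

**Definition III.1.** Let $0<\eta\le1$. A *concave certificate* is a known function $c(x,x')$, concave in $x'$, such that
$$c(x,x')\le B(x')-(1-\eta)B(x).\tag{III.1}$$

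If $B$ is concave, one can take equality. If $\nabla B$ is $\nu$-Lipschitz, one can take
$$c(x,x')=\nabla B(x)^{\mathsf T}(x'-x)-\tfrac\nu2|x'-x|^2+\eta B(x).$$
This is the certificate of [1, Theorem IV.4], and it allows nonconvex safe sets. In [1] it is evaluated on a predicted transition. Here it is evaluated on the measured one.

Fix a margin $\rho\ge0$ and define
$$c_n(u)=c\big(x_n,\,x_n+f_n(x_n)+g_n(x_n)u\big),\qquad \ell_n(u)=(\rho-c_n(u))_+.$$
The controller observes only $c_n(u_n)$. A *violation* occurs when $c_n(u_n)<0$. A candidate is *valid at $n$* when $\ell_n(\pi_n)=0$.

Let $G$ be an upper bound on $\ell_n$ over $\mathcal U_n$. For $\beta\in(0,1]$, put $h_n=(\ell_n/G)^\beta$ and $\bar h_n=h_n(u_n)$. The function $\ell_n$ is convex. Hence, if $\ell_n(v)=0$, then $h=h_n$ satisfies
$$h(v+s(u-v))\ge s^\beta h(u),\qquad s\ge1,\tag{III.2}$$
whenever both arguments lie in $\mathcal U_n$. For $\beta=1/L$, every violation has $\bar h_n\ge1/e$, so the sum of the $\bar h_n$ controls the number of violations. Taking this power destroys convexity, and we work with (III.2) instead.

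### B. Balanced Exploration

Let $p$ be a finitely supported probability measure on $\mathbb R^m$, representing the weighted proposals. It may have clusters at many scales, so we first normalize it.

**Lemma III.1.** There is an affine subspace $\mathcal A$ of dimension $k$, with $p(\mathcal A)\ge(k+1)/(m+1)$, having the following property. If $k\ge1$, then $\mathcal A$ has affine coordinates in which
$$\mathrm E\,a_v=0,\qquad \mathrm E\,a_va_v^{\mathsf T}=\frac{I}{2k},\qquad\text{where }\ \omega_v=(1+|v|^2)^{-1/2},\quad a_v=\omega_vv.\tag{III.3}$$
Here $\mathrm E$ denotes the average over $v\sim p(\cdot\mid\mathcal A)$.

*Proof.* See Appendix A.

Suppose that $k\ge1$, and use these coordinates. With $\bar\omega=\mathrm E\,\omega_v$, define
$$q_v=2k\big(\bar\omega a_v-\mathrm E[\omega a]\big),\qquad \varphi_v(u)=1+q_v^{\mathsf T}u,\qquad F_v(u)=\varphi_v(u)\,\omega_v\,(u-v).$$
On the ball of radius $d=1/(6k)$, the field $F_v$ points away from $v$. The weights are chosen so that the fields cancel at every point:
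$$\mathrm E\,F_v(u)=0.\tag{III.4}$$

Let $\mu$ be the probability density on $\mathcal A$ proportional to $(d^2-|u|^2)_+^2$. Put $\lambda=10^{-6}\beta/k^3$ and, for $|u|<d$,
$$s_v(u)=1+\lambda\varphi_v(u)\omega_v,\qquad T_v(u)=v+s_v(u)(u-v)=u+\lambda F_v(u),$$
$$R_v(u)=s_v(u)^\beta\,\det DT_v(u)\,\frac{\mu(T_v(u))}{\mu(u)}.\tag{III.5}$$
If $k=0$, let $\mu$ be the point mass on $\mathcal A$, and set $R_v=2$ for $v\in\mathcal A$. In both cases set $R_v=1$ for $v\notin\mathcal A$. Finally, put
$$\tau=\frac{10^{-6}}m,\qquad \kappa=\frac{10^{-12}\beta^2}{4m^4}.$$

**Proposition III.1.** The measure $\mu$ is supported in the convex hull of $\operatorname{supp}p$. Moreover:

(a) If $v\in\operatorname{supp}p$ and a bounded function $h\ge0$ on that hull satisfies (III.2), then $\int hR_v\,d\mu\le\int h\,d\mu$.

(b) For $\mu$-almost every $u$ and every $\bar h\in[0,1]$,
$$\sum_v\frac{p(v)}{1+\tau\bar h\,(R_v(u)-1)}\le1-\kappa\bar h.$$

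*Proof.* See Appendix B.

It is essential that (b) holds pointwise and has no additive error. The plant may confine its failures to inputs of very small probability, and those inputs still occur over an infinite horizon.

### C. Policy Update with Monotone Approximation Property

---
**Algorithm 1** Barrier-certified learning without a model

Set $H=2\kappa^{-1}\ln(2|\Pi|)$. Start an epoch with $w(\pi)=1$ for all $\pi$. At each instant $n$:

1. Normalize $w$ to a probability vector $p_n$. Construct $\mu$ and $R$ for the distribution of the proposals under $p_n$.
2. Draw $u_n\sim\mu$, apply it, and compute $\bar h_n$ from $(x_n,x_{n+1})$.
3. Divide each $w(\pi)$ by $e_n(\pi)=1+\tau\bar h_n\big(R_{\pi_n}(u_n)-1\big)$.
4. If the sum of $\bar h_n$ over the epoch has reached $H$, reset all weights to $1$ and start a new epoch.
---

Step 3 is a betting test of the hypothesis that $\pi$ is valid. By Proposition III.1, $1/p_n(\pi)$ is a supermartingale within an epoch while $\pi$ stays valid. This takes the place of the monotone approach to a consistent model in [1].

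## IV. ANALYSIS OF BARRIER-CERTIFIED LEARNING

### A. Safety Recovery under Arbitrary Nonstationarity

Let $\mathcal F_n$ be generated by the history before $u_n$ is drawn, including $f_n$, $g_n$ and the current proposals.

**Assumption IV.1.**

1. *Nonanticipation:* given $\mathcal F_n$, the input $u_n$ has the distribution selected by the controller.
2. *Feasibility:* at each instant, some candidate is valid.
3. *Bounded control authority:* $|c_n(u)-c_n(u')|\le G$ on $\mathcal U_n$, for a known $G>0$ with $G\ge\rho$.

**Remark IV.1** (On Assumption IV.1). The plant may know the algorithm and react to all past inputs. It only cannot see the current random draw before fixing $f_n,g_n$. Items 2 and 3 give $\ell_n\le G$ on $\mathcal U_n$. No estimated model is required to be feasible.

Let $S_N$ be the least $S$ such that $\{0,\dots,N-1\}$ splits into $S+1$ intervals, each having a candidate that is valid throughout it. This quantity is defined in hindsight along the realized trajectory. The controller does not know it.

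**Theorem IV.1.** Under Assumption IV.1, for any $\delta\in(0,1)$, Algorithm 1 satisfies, with probability at least $1-\delta$ and for all $N$ simultaneously,
$$\sum_{n<N}\bar h_n\le(H+1)\big(2S_N+1+2\log_3(1/\delta)\big).\tag{IV.1}$$
Let $\rho>0$ and $\beta=1/L$. Let $M_N$ count the instants $n<N$ with $c_n(u_n)<\rho/2$, which include all violations. On the same event,
$$M_N\le C\,m^4L^2\ln(2|\Pi|)\,\big(S_N+\ln(e/\delta)\big).\tag{IV.2}$$
If $x_0\in\mathcal C$, then at most $M_N\big(1+\eta^{-1}\ln(1+2\eta G/\rho)\big)$ of the states $x_1,\dots,x_N$ lie outside $\mathcal C$.

*Proof.* See Appendix C.

**Remark IV.2** (On Theorem IV.1). If $S_N$ is bounded and $x_0\in\mathcal C$, then almost surely the agent eventually stays in $\mathcal C$, although the dynamics never settles. If $S_N\le S$ always, integrating over $\delta$ gives the expected bound in the abstract.

The next theorem is the counterpart of [1, Theorem IV.1] without data consistency. It allows $\rho=0$.

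**Theorem IV.2.** Let Assumption IV.1 hold, and let $\Omega\subset\Pi$ be a fixed set of candidates that are always valid. Run Algorithm 1 without Step 4, from any weights with $p_0(\Omega)>0$. Then
$$V_n=(-B(x_n))_++\frac G\kappa\ln\frac1{p_n(\Omega)}$$
satisfies
$$\mathbb E[V_{n+1}\mid\mathcal F_n]\le V_n-\eta\,(-B(x_n))_+.$$
Thus the augmented safe set $\mathcal C\times\{p:p(\Omega)=1\}$ is stable in the sense that $\mathbb P(\sup_nV_n\ge a)\le V_0/a$. Moreover, $(-B(x_n))_+\to0$ almost surely.

*Proof.* See Appendix D.

### B. Fundamental Limits

**Theorem IV.3.** Let $q$ be a sufficiently large integer, and let $r\ge1$ and $S\ge0$. There are a certificate with $\eta=1$ and a class of $q^r$ state feedbacks, with $m=1$, $\rho=1/2$ and $G=q$, having the following property. For every randomized controller, some plant satisfying Assumption IV.1 and $S_N\le S$ causes at least
$$c_0\,(S+1)L^2\ln|\Pi|$$
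violations in expectation. The sequence $(f_n,g_n)$ can be fixed in advance.

*Proof.* See Appendix E.

Adding inactive inputs extends the theorem to every $m$. The construction explains the factor $L^2$. A fluctuating gain hides the logarithm of the input error behind noise of size $L$, so each bit of information about the safe policy costs about $L^2$ violations.

**Theorem IV.4.** Let $q\ge2$ be an integer. There are a certificate with $\eta=1$ and a class of $q^m$ constant policies, with $\rho=1$ and $G=4q$, such that every deterministic controller makes at least $q^m-1$ violations on some plant satisfying Assumption IV.1 and $S_N=0$.

*Proof.* See Appendix F.

On the same instances, Algorithm 1 makes $O(m^5L^3)$ violations in expectation.

### C. Linearly Parameterized Policies

Let $\pi_\theta(x)=\pi_0(x)+\Phi(x)\theta\in\mathcal U$ for $\theta\in\Theta=[-1,1]^r$. Kernel expansions over a fixed dictionary have this form.

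**Theorem IV.5.** Let Assumption IV.1.1 hold, and let $0<\rho\le G$. Suppose that $c_n(\pi_\theta(x_n))$ varies by at most $G$ over $\Theta$, and that a fixed unknown $\theta^*\in\Theta$ has $c_n(\pi_{\theta^*}(x_n))\ge2\rho$ for all $n$.

(a) Algorithm 1 on a grid makes $O(m^4rL^3)$ violations in expectation. For large $G/\rho$, no controller improves on the order $rL^3$ in the worst case.

(b) There is a controller that, with probability at least $1-\delta$, makes at most $Cr^{12}L^3\ln^4(3rL/\delta)$ violations over the infinite horizon. Each step takes one policy evaluation, one certificate evaluation and $O(r^2)$ expected real-number operations.

*Proof.* See Appendix G.

## V. APPLICATIONS

### A. Multiple Unknown Modes

Consider a known family of control-affine models $\psi_\xi$, indexed by the unit ball of $\mathbb R^r$, with $\mathcal U$ compact. Write $c_\xi(x,u)=c(x,x+\psi_\xi(x,u))$. Assume that $c_\xi$ is continuous in $u$, varies by at most $G$ over $\mathcal U$, and is $G$-Lipschitz in $\xi$. Let $0<\rho\le G$.

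**Corollary V.1.** Suppose that the plant switches among $K$ unknown models of this family, under any hidden nonanticipating rule. Suppose also that at each state some input has certificate value at least $3\rho$ under all $K$ modes. Then Algorithm 1, with a suitable class $\Pi$, makes $O(m^4KrL^3)$ violations in expectation.

*Proof.* Take a $(\rho/G)$-net of the ball with at most $(1+2G/\rho)^r$ points, and form one candidate for each $K$-tuple of net points. Given a nominal input, this candidate proposes the closest input whose certificate value is at least $2\rho$ under all its models. If there is none, it proposes the nominal input. The tuple nearest to the true modes always has such an input, and its proposal is valid. Apply Theorem IV.1 with $S_N=0$. ∎

This answers the multiple-mode question of [1] when the modes admit a common safe input. Neither the modes nor the switching instants need to be identified. The nominal input may come from reinforcement learning, and it is applied unchanged whenever all candidates accept it.

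### B. Kernel Policies and Task Constraints

If $c_n$ is Lipschitz in $u$, an infinite policy class can be replaced by a uniform net, at the cost of half the margin. A ball in a Gaussian reproducing kernel Hilbert space on $[0,1]^{n_x}$ has uniform entropy $O(\ln^{n_x+1}(1/\varepsilon))$ [18]. For policies in such a ball, the number of violations therefore remains polylogarithmic in $1/\rho$.

The minimum of a concave certificate and another function concave in $x'$ is again a concave certificate. Further barriers, or the decrease of a convex Lyapunov function, can thus be enforced together, provided that a candidate meets all the requirements.

## VI. CONCLUSION

For control-affine plants, the number of barrier violations can be bounded in terms of how often the safe policy must change, regardless of how often the dynamics changes. For a fixed number of inputs, the optimal worst-case order is $(S+1)L^2\ln|\Pi|$, and attaining it requires randomization.

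The barrier function is assumed known, and we do not claim optimality of the long-term reward. The constants are far from practical, and the powers of $m$ and of $r$ in Theorem IV.5(b) are not claimed to be optimal. Algorithm 1 stores a weight for every candidate, so its guarantee concerns violations and not computation.

## APPENDIX A: PROOF OF LEMMA III.1

Among affine hulls of nonempty subsets of $\operatorname{supp}p$, choose $\mathcal A$ to maximize $p(\mathcal A)/(1+\dim\mathcal A)$, with the least dimension among maximizers. Then $p(\mathcal A)\ge(k+1)/(m+1)$. Every affine subspace $\mathcal A'\subset\mathcal A$ of dimension $j<k$ satisfies
$$p(\mathcal A'\mid\mathcal A)<(j+1)/(k+1).\tag{A.1}$$

Assume $k\ge1$ and identify $\mathcal A$ with $\mathbb R^k$. For $\Sigma\succ0$, let $o(\Sigma)$ be the unique minimizer of the strictly convex function
$$o\mapsto\mathrm E\sqrt{1+|\Sigma^{-1/2}(v-o)|^2}.$$
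It is continuous in $\Sigma$. With $\omega=(1+|\Sigma^{-1/2}(v-o)|^2)^{-1/2}$, it satisfies $\mathrm E[\omega(v-o)]=0$, so it lies in the convex hull of the support.

Let $D_0$ be the diameter of that hull. For $\varepsilon>0$, the continuous map
$$\Sigma\mapsto\varepsilon I+2k\,\mathrm E[\omega^2(v-o)(v-o)^{\mathsf T}]$$
preserves $\{\varepsilon I\preceq\Sigma\preceq(\varepsilon+2kD_0^2)I\}$. By Brouwer's theorem it has a fixed point $\Sigma_\varepsilon$. The vectors $a^\varepsilon=\omega\Sigma_\varepsilon^{-1/2}(v-o_\varepsilon)$ satisfy
$$\mathrm E\,a^\varepsilon=0,\qquad 2k\,\mathrm E\,a^\varepsilon(a^\varepsilon)^{\mathsf T}=I-\varepsilon\Sigma_\varepsilon^{-1}.\tag{A.2}$$
Along a sequence $\varepsilon\to0$, we have $(\Sigma_\varepsilon,o_\varepsilon)\to(\Sigma,o)$. If $\Sigma\succ0$, the coordinates $\Sigma^{-1/2}(v-o)$ give (III.3).

Otherwise $\Sigma$ has rank $j<k$. Let $P_\varepsilon$ project onto the eigenvectors of the $k-j$ smallest eigenvalues of $\Sigma_\varepsilon$. By (A.2), $\mathrm E|P_\varepsilon a^\varepsilon|^2\le(k-j)/(2k)$.

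Put $\mathcal A'=o+\operatorname{range}\Sigma$. For $v\notin\mathcal A'$, the $P_\varepsilon$-component of $\Sigma_\varepsilon^{-1/2}(v-o_\varepsilon)$ diverges and the other component stays bounded. Thus $|P_\varepsilon a^\varepsilon|\to1$, and
$$1-p(\mathcal A'\mid\mathcal A)\le\frac{k-j}{2k}\le\frac{k-j}{k+1}.$$
This contradicts (A.1).

The conditions of the lemma are semialgebraic in the points and their weights, so the subspace and coordinates can be selected measurably. ∎

## APPENDIX B: PROOF OF PROPOSITION III.1

For $v\notin\mathcal A$, part (a) is trivial. If $k=0$ and $v\in\mathcal A$, then (III.2) at $u=v$ gives $h(v)=0$, which proves (a). The sum in (b) is then at most $1-\tau\bar h/(2m+2)\le1-\kappa\bar h$. Assume from now on that $k\ge1$ and $|u|<d$. We drop the subscript $v$.

**Step 1: Balance.** Since $\omega^2+|a|^2=1$, (III.3) gives $\mathrm E\omega^2=1/2$. Hence $\bar\omega\ge1/2$. Also $|\mathrm E[\omega a]|\le1/2$, so $|q|\le3k$ and $\varphi\in[1/2,3/2]$. By (III.3),
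$$\mathrm E[\omega q]=0,\qquad \mathrm E[aq^{\mathsf T}]=\bar\omega I.$$
Put $b=\omega u-a$, so that $F=\varphi b$. It follows that
$$\mathrm EF=\bar\omega u-\bar\omega u=0,\qquad \mathrm E[\varphi\omega]=\bar\omega,\qquad \mathrm E[q^{\mathsf T}b]=-k\bar\omega.\tag{B.1}$$
The first identity is (III.4). It expresses $u$ as a convex combination of support points, which proves the claim about the support of $\mu$.

We have $|b|^2\le1+d^2\le37/36$, so $|F|^2\le3$. The triangle inequality in $L^2$ gives
$$\mathrm E(F^{\mathsf T}u)^2\ge\frac14\Big(\frac{|u|}{\sqrt{2k}}-\frac{|u|^2}{\sqrt2}\Big)^2\ge\frac{|u|^2}{12k}.\tag{B.2}$$

**Step 2: Part (a).** The matrix $DF=\varphi\omega I+bq^{\mathsf T}$ has norm at most $5k$. Thus $T$ is injective on the ball and has positive Jacobian. Integrating over those $u$ for which both $u$ and $T(u)$ lie in the ball, (III.2) and a change of variables give
$$\int hR\,d\mu\le\int h(T(u))\,\mu(T(u))\det DT(u)\,du\le\int h\,d\mu.$$

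**Step 3: The two factors of $R$.** Put $D=d^2-|u|^2$. Then $R=(1+Z)_+^2(1+j)$, where
$$1+j=s^{k-1+\beta}(s+\lambda q^{\mathsf T}b),\qquad Z=Y-\frac{\lambda^2|F|^2}{D},\qquad Y=-\frac{2\lambda F^{\mathsf T}u}{D}.$$
With $\alpha=s-1\le3\lambda/2$, we have
$$(k-1+\beta)\alpha-k\alpha^2/2\le s^{k-1+\beta}-1,\qquad 0\le s^{k-1+\beta}-1\le3k\lambda,$$
and $|\alpha+\lambda q^{\mathsf T}b|\le5k\lambda$. Therefore $|j|\le9k\lambda$ and
$$j\ge\lambda\big((k+\beta)\varphi\omega+q^{\mathsf T}b\big)-17k^2\lambda^2.$$
By (B.1),
$$\mathrm E[j-10j^2]\ge\lambda\beta/2-827k^2\lambda^2.\tag{B.3}$$
With $y=4\lambda|u|/D$, (B.1) and (B.2) also give
$$\mathrm EY=0,\qquad |Y|\le y,\qquad \mathrm EY^2\ge y^2/(48k).\tag{B.4}$$

**Step 4: A scalar inequality.** Put $t=\tau\bar h\le10^{-6}/k$ and
$$\Psi(R)=\frac{R-1}{1+t(R-1)}.$$
On $R\ge0$, this function is increasing, $\Psi\ge-2$, and $\Psi(R)\ge(R-1)-2t(R-1)^2$.

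Define
$$Q(z)=\min(z^2,|z|),\qquad z_0=1152k,\qquad \bar Z=\min(Z,z_0),\qquad W=\max\{-1,\,2\bar Z+Q(\bar Z)\}.$$
Checking the ranges $\bar Z\le-1$, $|\bar Z|\le1$ and $1\le\bar Z\le z_0$ shows that
$$(1+Z)_+^2\ge1+W,\qquad |W|\le3|\bar Z|,\qquad W^2\le9z_0Q(\bar Z).$$
Since $|j|\le1/12$,
$$|Wj|\le\tfrac14Q(\bar Z)+9j^2,$$
$$2t(W+j+Wj)^2\le8tW^2+4tj^2\le\tfrac14Q(\bar Z)+j^2.$$
As $R\ge(1+W)(1+j)$, we conclude that
$$\Psi(R)\ge\Gamma(\bar Z)+j-10j^2,\qquad\text{where }\ \Gamma(z)=2z+\tfrac12Q(z).\tag{B.5}$$

**Step 5: Averaging over candidates.** We claim that $\mathrm E\Psi(R)\ge\lambda\beta/4$.

On $\{Z>z_0\}$, (B.5) gives $\Psi\ge2z_0$. If this set of candidates has conditional mass at least $2/z_0$, then $\mathrm E\Psi\ge4-2$, and the claim holds.

Otherwise $\mathrm E(Z-z_0)_+\le2Q(y)/z_0$, because $Z\le y$ and $Q(y)=y$ when $y>z_0$. By (B.4),
$$\mathrm E\Gamma(Y)\ge\frac{\mathrm EY^2}{2\max(1,y)}\ge\frac{Q(y)}{96k}.$$
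The function $\Gamma$ is $3$-Lipschitz, so
$$\mathrm E\Gamma(\bar Z)\ge\frac{Q(y)}{192k}-\frac{9\lambda^2}D.$$
If $|u|\le d/2$, the right side is at least $-432k^2\lambda^2$. If $|u|>d/2$, it is at least $Q(y)/(192k)-27k\lambda y$. The latter is nonnegative for $y\ge1$ and at least $-35000k^3\lambda^2$ for $y\le1$. With (B.3) and (B.5),
$$\mathrm E\Psi\ge\lambda\beta/2-36000k^3\lambda^2\ge\lambda\beta/4.$$

The sum in (b) equals $1-t\,p(\mathcal A)\,\mathrm E\Psi$. Since $p(\mathcal A)/k^3\ge(k+1)/((m+1)k^3)\ge m^{-3}$, it is at most $1-\kappa\bar h$. ∎

## APPENDIX C: PROOF OF THEOREM IV.1

By Proposition III.1(a), $\mathbb E[e_n(\pi)\mid\mathcal F_n]\le1$ when $\pi$ is valid at $n$. Validity is $\mathcal F_n$-measurable. Hence, within an epoch, the product of the factors $e_n(\pi)\mathbf 1\{\pi\text{ valid at }n\}$ is a nonnegative supermartingale starting at $1$.

By Proposition III.1(b), the total weight at the end of a completed epoch is at most $|\Pi|e^{-\kappa H}=1/(4|\Pi|)$. Thus every candidate has $\prod e_n(\pi)\ge4|\Pi|$ over that epoch.

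Call an epoch *bad* if it is completed and some candidate is valid throughout it. By Ville's inequality and a union bound, each epoch is bad with conditional probability at most $1/4$. If $b_i$ counts the bad epochs among the first $i$, then $3^{b_i}(2/3)^i$ is a supermartingale. With probability at least $1-\delta$, therefore,
$$b_i\le i/2+\log_3(1/\delta)\qquad\text{for all }i.$$

Suppose that $i$ epochs are completed before $N$. Each one that is not bad straddles a boundary of the partition defining $S_N$, and distinct epochs straddle distinct boundaries. So $i-b_i\le S_N$, and $i\le2S_N+2\log_3(1/\delta)$. Each epoch contributes at most $H+1$ to the sum, which proves (IV.1).

If $\beta=1/L$ and $c_n(u_n)<\rho/2$, then $\bar h_n\ge1/(2e)$. This gives (IV.2).

Finally, put $z_n=(-B(x_n))_+$. By (III.1),
$$z_{n+1}\le\big((1-\eta)z_n+\ell_n(u_n)-\rho\big)_+.\tag{C.1}$$
Consider $P_n=\ln(1+2\eta z_n/\rho)\ge0$, with $P_0=0$. At an instant counted by $M_N$, it increases by at most $\ln(1+2\eta G/\rho)$. At any other instant it does not increase. If in addition $z_{n+1}>0$, then (C.1) gives $e^{P_{n+1}}\le(1-\eta)e^{P_n}$, so $P_n$ falls by at least $\eta$. Summing proves the last assertion. ∎

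## APPENDIX D: PROOF OF THEOREM IV.2

By Proposition III.1(b), Jensen's inequality and $\ln z\le z-1$,
$$\ln\frac{p_n(\Omega)}{p_{n+1}(\Omega)}\le-\kappa\bar h_n-\ln\sum_{\pi\in\Omega}\frac{p_n(\pi\mid\Omega)}{e_n(\pi)}\le-\kappa\bar h_n+\sum_{\pi\in\Omega}p_n(\pi\mid\Omega)\,(e_n(\pi)-1).$$
The last sum has nonpositive conditional expectation. Since $\ell_n(u_n)\le G\bar h_n$, (C.1) gives $z_{n+1}\le(1-\eta)z_n+G\bar h_n$. Combining the two bounds proves the drift inequality. Ville's inequality gives stability, and summation gives $\eta\,\mathbb E\sum_nz_n\le V_0$. ∎

## APPENDIX E: PROOF OF THEOREM IV.3

**Construction.** The state is $x=(y,\iota)$, where $\iota\in\{1,\dots,r\}$ follows a fixed schedule. Take $B=1-|y|$, $c(x,x')=B(x')$ and $\mathcal U=[0,1]$. The candidates are all maps from $\iota$ to the midpoints of the $q$ equal subintervals of $[0,1]$.

Put $\Lambda=\ln q$. Use $r(S+1)$ time blocks, with $\iota$ constant in each block and cycling from block to block. In each block, draw a fresh $v$ uniformly from $[0,1)$ and set
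$$y_{n+1}=\epsilon_ne^{\zeta_n}(u_n-v).$$
The $\epsilon_n$ are independent fair signs. The $\zeta_n$ are independent with density $\vartheta(\zeta)=(4/\Lambda)\sin^2(2\pi\zeta/\Lambda)$ on $[\Lambda/2,\Lambda]$. After the last block set $y_{n+1}=0$.

The midpoint nearest to $v$ gives $|y_{n+1}|\le1/2$. So one candidate is valid during each cycle of $r$ blocks, and Assumption IV.1 holds with $S_N\le S$. It suffices to show that each block causes $c_0\Lambda^3$ expected violations. Averaging then yields a fixed plant.

Fix a block, and condition on the earlier blocks and on the controller's random seed. The signs of $y$ are independent fair coins and can be included in the seed. The inputs $u_1,u_2,\dots$ in the block are then deterministic functions of the preceding observations
$$O_i=\zeta_i+\ln|u_i-v|.$$
Since $\int((\sqrt\vartheta)')^2=(2\pi/\Lambda)^2$, for every shift $\Delta$ we have
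$$1-\int\sqrt{\vartheta(\zeta)\vartheta(\zeta-\Delta)}\,d\zeta\le20\Delta^2/\Lambda^2.\tag{E.1}$$

**Scales.** Put $b=640$, $K=10^{-6}\Lambda^2\ge1$ and $J=\lfloor\Lambda/(2\ln b)\rfloor$. Let $I_j$ be the $b$-adic interval of length $b^{-j}$ containing $v$. Define
$$d_j(u)=b^{-j}+\operatorname{dist}(u,I_j),\qquad k_j(u)=b^{-2j}/d_j(u)^2.$$
Then $k_{j+1}\le k_j\le1$. Let $\sigma_j$ be the first time at which $\sum_ik_j(u_i)\ge K$. At that time the sum is at most $2K$. We have $\sigma_0\le\dots\le\sigma_J\le\lceil4Kb^{2J}\rceil$, and we take this last number as the block length.

Fix $j<J$, and put $\Delta(u)=\ln(|u-v|/d_j(u))$. For fixed $u$ and $v$ uniform in $I_j$,
$$\mathbb E\,\Delta(u)^2\le32k_j(u),\qquad \mathbb E\,k_{j+1}(u)\le20k_j(u)/b.\tag{E.2}$$
Indeed, if $\operatorname{dist}(u,I_j)\ge b^{-j}$, then $\Delta^2\le4k_j$ and $k_{j+1}\le4k_j/b^2$. Otherwise $k_j\ge1/4$. In that case $|u-v|/d_j(u)$ has density at most $4$ on $[0,1]$, so $\mathbb E\Delta^2\le8$. Also $\mathbb Ek_{j+1}\le b^{-1}(1+2\sum_{l\ge1}l^{-2})\le5/b$.

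**Each scale takes time.** Condition on $I_j$, and consider the event
$$\mathcal E=\Big\{\sum_{i\le\sigma_j}\Delta(u_i)^2\le512K,\quad \sum_{i\le\sigma_j}k_{j+1}(u_i)\le K/2\Big\}.$$
In a reference experiment, give the controller $\zeta_i+\ln d_j(u_i)$ in place of $O_i$. Its inputs and $\sigma_j$ are then independent of $v\in I_j$. By (E.2) and Markov's inequality, $\mathcal E$ has probability at least $3/4$.

For fixed $v$, define a hybrid experiment. It gives the true observation at step $i$ if $\sum_{l\le i}\Delta(u_l)^2\le512K$, and the reference observation otherwise. The event $\mathcal E$ has the same probability in the hybrid and true experiments.

Write $1-\gamma_i$ for the conditional Hellinger affinity between the hybrid and reference observations at step $i$. By (E.1), $\sum_i\gamma_i\le10240K/\Lambda^2<1/32$ on every path. The affinity of the two full laws equals the expectation of $\prod_i(1-\gamma_i)$ under the process whose transition densities are their normalized geometric means. It is therefore at least $31/32$, and the total variation distance is at most $\sqrt{2/32}=1/4$.

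Hence $\mathcal E$ has probability at least $1/2$ in the true experiment. On $\mathcal E$ we have $\sigma_{j+1}-\sigma_j\ge K/2$. It follows that $\mathbb E\sigma_J\ge JK/4$.

A step without a violation has $|u_i-v|\le e^{-\Lambda/2}\le b^{-J}$, and so $k_J(u_i)\ge1/4$. At most $8K$ such steps occur up to $\sigma_J$. The expected number of violations in the block is thus at least $(J/4-8)K\ge c_0\Lambda^3$ for large $q$. ∎

## APPENDIX F: PROOF OF THEOREM IV.4

Take a scalar state with $x_0=0$, $B(x)=1-|x|$ and $c(x,x')=B(x')$. Divide $\mathcal U=[0,1]^m$ into $q^m$ equal cubes, and let the candidates be their centers.

Simulate the controller with observations $x_1=x_2=\dots=2$, and record its first $q^m-1$ inputs. Some cube has none of them in its interior. Let $v$ be its center. For each recorded $u_n$, choose a coordinate $i$ with $|(u_n-v)_i|\ge1/(2q)$, and let the plant respond to an input $u$ by
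$$x_{n+1}=2\,\frac{(u-v)_i}{(u_n-v)_i}.$$
At later instants let $x_{n+1}=0$. The candidate $v$ is always valid with $\rho=1$, and $|x_{n+1}|\le4q$ on $\mathcal U$. The actual run coincides with the simulation, so each recorded input is a violation. ∎

## APPENDIX G: PROOF OF THEOREM IV.5

By concavity, every parameter in the cube $\theta^*+(\rho/G)(\Theta-\theta^*)$ is always valid. This cube meets a grid of mesh at most $\rho/G$, for which $\ln|\Pi|=O(rL)$. Theorem IV.1 gives the upper bound in (a). The policies of Appendix E are affine in $r$ parameters, and the exact values $v$ have certificate value $1=2\rho$. This gives the lower bound.

For (b), fix a simplex of volume $(2\rho/G)^r/r!$ inside the valid cube. The controller maintains an ellipsoid, initially the ball of radius $\sqrt r$, and works in coordinates in which the current ellipsoid is the unit ball.

A *cut* intersects this ball with $\{\theta:e^{\mathsf T}\theta\le1/(2r)\}$, where $|e|=1$. By the shallow-cut lemma [17, Section 3.3], the intersection lies in an ellipsoid of volume ratio at most $\exp(-c_0/r)$, computable in $O(r^2)$ operations. Thus fewer than $J=\lceil Cr^2(L+\ln r)\rceil$ cuts can retain the simplex. We stop the analysis at the first cut that fails to retain it.

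**The controller.** Let $\mathcal V$ consist of the $2r$ points on the coordinate axes at distance $1/(4r)$ from the origin. If one of them lies outside $\Theta$, a facet of $\Theta$ gives a cut. Otherwise the ball of radius $d=1/(8r^2)$ lies in the interior of $\Theta$, and a phase starts.

At each step, draw a parameter $X$ from the density $\mu(x)\propto\exp(-A|x|)\mathbf 1\{|x|\le d\}$, and apply $\pi_X$. Here $A\ge11r^3$ is chosen below, so the radius can be sampled by rejection from a gamma distribution. Regard $\ell_n$ and $h_n$, with $\beta=1/L$, as functions of the parameter. *Mark* the sample with probability $h_n(X)$.

For $v\in\mathcal V$, define
$$\chi(x)=\big(1-\exp(-A(d-|x|))\big)_+,\qquad \psi_v(x)=(1+16r^3v^{\mathsf T}x)\,\chi(x)\mu(x),$$
$$\alpha_v(x;\theta)=\frac{(r+\beta)\psi_v(x)+(x-\theta)^{\mathsf T}\nabla\psi_v(x)}{\mu(x)}.$$
The function $\psi_v$ is nonnegative and Lipschitz. The function $\alpha_v$ is affine in $\theta$, and $|\alpha_v|\le4A$ for $|\theta|\le1$. A phase ends in one of two ways.

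(i) A marked sample has $|X|>d-1/A$. Cut with $e=X/|X|$.

(ii) There are $M$ marks $X_1,\dots,X_M$, none as in (i). Choose $v$ with $\sum_l\alpha_v(X_l;v)\ge\beta M/2$. The half-space $\{\theta:\sum_l\alpha_v(X_l;\theta)<\beta M/2\}$ excludes $v$, so its normal defines a cut containing it.

Such a $v$ exists. Indeed, $\sum_v(1+16r^3v^{\mathsf T}x)(x-v)=0$, whence
$$\sum_v\alpha_v(X_l;v)=2r\beta\chi(X_l)\ge r\beta.$$
The $2r$ affine sums are updated in $O(r^2)$ operations.

**Cuts of type (ii).** Let $\theta$ be a vertex of the simplex. By (III.2),
$$\int h_n(x)\,s^{r+\beta}\psi_v(\theta+s(x-\theta))\,dx\le\int h_n\psi_v,\qquad s\ge1.$$
Differentiating at $s=1$ gives $\int h_n\,\alpha_v(\cdot;\theta)\,d\mu\le0$. Thus $\alpha_v(X;\theta)$ has nonpositive mean conditionally on the past and on a mark.

By Hoeffding's lemma, the product over marks of $\exp(t\alpha_v-8t^2A^2)$ is a supermartingale for $t>0$. Take $t=\beta/(32A^2)$, and apply Ville's inequality and a union bound. The probability that any half-space in (ii) excludes a vertex is at most
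$$4r^2J\exp\big(-\beta^2M/(128A^2)\big).\tag{G.1}$$
This includes the degenerate case of an empty half-space.

**Cuts of type (i).** Put $\Delta=1/(128r^2)$. Let $\ell_{\rm in}$ be the maximum of $\ell_n$ on the ball of radius $d(1-\Delta)$.

If $\ell_n(X)>\ell_{\rm in}$, the cut retains the simplex. To see this, suppose that a valid $\theta$ in the unit ball has $\theta^{\mathsf T}X>|X|/(2r)$. Then $X'=X+\frac{|X|}{16r}(X-\theta)$ satisfies $|X'|^2\le|X|^2(1-2\Delta)$. Since $X$ lies between $\theta$ and $X'$, convexity gives $\ell_n(X)\le\ell_n(X')\le\ell_{\rm in}$, a contradiction.

A wrong cut therefore has conditional probability at most
$$(\ell_{\rm in}/G)^\beta\,\mu\{|x|>d-1/A\}.$$
A subgradient at a maximizer shows that $\ell_n\ge\ell_{\rm in}$ on a half-ball of radius $d\Delta/2$ contained in $\{|x|\le d(1-\Delta/2)\}$. So a mark has conditional probability at least $(\ell_{\rm in}/G)^\beta$ times the mass of that half-ball. Comparing volumes and densities, the first probability is at most $\gamma$ times the second, where
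$$\gamma=2\,(256r^2)^r\exp\big(1-A/(2048r^4)\big).$$
There are at most $MJ$ marks before the analysis stops. Hence a wrong cut of type (i) occurs with probability at most $\gamma MJ$.

**Conclusion.** Choose
$$A=Cr^5\ln(3rL/\delta),\qquad M=\lceil128A^2L^2\ln(12r^2J/\delta)\rceil.$$
For large $C$, both (G.1) and $\gamma MJ$ are at most $\delta/3$.

The process $\exp\big(\tfrac12\sum_n\bar h_n-\#\text{marks}\big)$ is a supermartingale. Except on a further event of probability $\delta/3$, we therefore have $\sum_n\bar h_n\le2MJ+2\ln(3/\delta)$. Every violation has $\bar h_n\ge\exp(-1)$, and $MJ=O(r^{12}L^3\ln^4(3rL/\delta))$. ∎
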